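# Learning Fast-Mixing HMMs: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharan, Kakade, Liang and Valiant showed that the parameters of an HMM with few output symbols cannot be learned when the hidden chain is a walk on a dense expander. We ask whether fast mixing instead makes the *output distribution* easy to learn. Let $m$ be the number of outputs and $\lambda$ the second singular value of the transition matrix. The answer changes at $m\lambda^2=1$. Below this value, for every observation matrix and any number of hidden states, the outputs have exponentially decaying memory, and for fixed $m$ their distribution can be learned in polynomial time. At $m\lambda^2=1$, the hidden state can be remembered forever, and learning is as hard as learning parity with noise. The hardness holds for time-varying models with two outputs, and for time-homogeneous models with a growing alphabet. For time-homogeneous models with a fixed alphabet, we prove it at $m\lambda^2=4$.

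## 1 Introduction

An overcomplete hidden Markov model (HMM) has many more hidden states, $n$, than output symbols, $m$. Sharan et al. [1] proved that the parameters of such a model cannot be learned from polynomially many samples when the hidden chain is a walk on a random regular graph of degree $n^{\Omega(1)}$, the observation matrix is random, and $m=\mathrm{polylog}(n)$. Their proof shows that this chain forgets its initial state quickly *even after conditioning on the outputs*. They propose this conditional influence as a measure of memory, and they remark that fast mixing rules out long-term dependencies in the outputs.

The remark is true of the unconditional dependence between distant outputs. Conditioning on the outputs in between, however, can undo mixing entirely. And when it does not, a short memory should help a learner who only wants to predict. This suggests three questions:

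1. How fast must the hidden chain mix in order to forget under conditioning, whatever the observation matrix?
2. Can the output distribution of such a model be learned, although its parameters cannot?
3. Can a chain that mixes slightly more slowly conceal a hard learning problem?

**Our contributions.** One quantity answers all three questions. Let $\lambda$ be the second singular value of the transition matrix (Section 2.1). We allow the transition and observation matrices to vary with time, unless we call the model *homogeneous*.

**Theorem 1.** *Fix $m\in\{2,4,8,\dots\}$ and $\lambda_0>0$, and consider HMMs with $m$ outputs and $\lambda\le\lambda_0$. If $m\lambda_0^2<1$, the law of the first $N$ outputs can be learned to total variation distance $\epsilon$ in time $\mathrm{poly}(N/\epsilon)$, independently of $n$. If $m\lambda_0^2\ge1$, learning it is as hard as learning parity with noise, even with $n=2m$.*

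The positive half holds for every $m$ (Theorem 2). It needs no rank, sparsity, separation or randomness assumption. It covers the unlearnable models of [1], walks on expanders of constant degree, and factorial HMMs with exponentially many states. Under the same condition, memory decays exponentially at a rate that depends only on $m\lambda^2$ (Theorem 3).

The threshold is also sharp for the homogeneous models studied in [1]. Below it, windows of length $O(\log(N/\epsilon))$ determine the output distribution up to error $\epsilon$. At $m\lambda^2=1$ we construct homogeneous HMMs with $n=m^2$ states that mix in three steps, yet need windows longer than $\sqrt n$ and are cryptographically hard to learn (Theorem 4 and Proposition 2). One case is not fully resolved: for homogeneous models with a *fixed* alphabet, we locate the computational threshold only between $m\lambda^2=1$ and $m\lambda^2=4$.

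**Technical contribution.** We expand word probabilities in cumulants, which decay geometrically when $m\lambda^2<1$. A resolvent identity keeps the estimation errors from growing exponentially with the horizon. For the homogeneous lower bounds, the obstacle is that a parity computation needs a clock, and a fast-mixing chain cannot store one. We place the clock in the Fourier transform of the *conditional* law of the hidden state.

**Related work.** Efficient algorithms for HMMs usually assume that the outputs reveal the state, through rank or observability conditions [1, 3, 4, 5, 6]. Such conditions can be weakened or removed if the learner may make conditional queries [7, 8]. For arbitrary HMMs, windows of length $(\log n)/\epsilon$ give *average* KL prediction error $\epsilon$ [2], which does not yield efficient learning in total variation. The standard reduction from noisy parity [3, 9] keeps a running parity in the state, and has $\lambda=1$.

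Forgetting under conditioning is known as filter stability, and it can fail for ergodic chains [10]. Known sufficient conditions include entrywise positivity of the transition matrix and its relaxations [11, 12, 13]. The closest result to Theorem 3 is that of McDonald and Yüksel [14]. They prove exponential stability for every observation matrix when the chain contracts total variation by a factor $\eta<1/2$. Since $\lambda^2\le\eta$, our condition contains that one when $m=2$. For larger $m$ the two are incomparable, and walks on sparse expanders have $\eta=1$. The argument of [1] gives a bound for every output sequence, but it needs random observations and degree larger than $m^3\log^3n$.

Several of our tools are standard. The cumulants are the Boolean cumulants of [15], and the splitting that produces them is common in the study of expander walks [16]. Our weighted potential follows the pattern of weak Harris theorems [17], and square-root potentials were applied to filters in [6]. The quadratic phase in our examples comes from the Rudin–Shapiro sequence [18], and expanding abelian lifts are studied in [19]. The condition $m\lambda^2<1$ has the form of the Kesten–Stigum bound [20], with the tree of output words in place of the branching process.

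**Outline.** Section 2 gives the notation, the algorithm and examples. Sections 3, 4 and 5 treat learning, memory and lower bounds, with proof sketches. Section 6 concludes. Full proofs are in the Appendix.

## 2 Setup and overview

### 2.1 Notation and preliminaries

Write $h_t$ and $y_t$ for the hidden state and output at time $t$, and $y_s^t=(y_s,\dots,y_t)$. A model is *homogeneous* if its transition matrix $T$ and observation matrix $O$ do not depend on time and the chain starts in stationarity.

For a function $u$ of the state at time $t$, put
$$\langle u\rangle=\mathbb E\,u(h_t),\qquad \|u\|_1=\langle|u|\rangle,\qquad \|u\|=\langle u^2\rangle^{1/2}.$$
A *density* is a function $u\ge0$ with $\langle u\rangle=1$. Densities evolve under the operator $(Ku)(j)=\mathbb E[u(h_t)\mid h_{t+1}=j]$. We split it as
$$Ku=\langle u\rangle\mathbf 1+Lu, \tag{1}$$
and let $\lambda$ be the supremum over time of the operator norm of $L$. Thus $\lambda$ is the maximal correlation between consecutive states. For a doubly stochastic $T$ with a uniform start, it is the usual second singular value.

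Let $D_y$ denote multiplication by $\mathbb P[y_t=y\mid h_t=\cdot\,]$. Time indices on operators are suppressed. We write $|\cdot|_1$ for the unweighted $\ell_1$ norm. In the positive results we assume
$$\lambda\sqrt m\le\kappa\quad\text{for some }\kappa\in(0,1),\qquad\text{and put }B=1/(1-\kappa).$$

A *learner* receives independent samples of $y_1^N$ and returns a procedure that computes next-symbol probabilities $Q(y\mid w)$. It succeeds if, with probability at least $0.9$, the resulting law $Q$ is within total variation distance $\epsilon$ of the true law. Its running time includes the cost of evaluating $Q$.

### 2.2 A method of cumulants for learning HMMs

The law of $y_s^t$ is
$$P_{s,t}(w)=\langle D_{w_t}K\cdots KD_{w_s}\mathbf 1\rangle .$$
Define the *cumulant* $F_{s,t}(w)$ by replacing every $K$ with $L$. Expand each $K$ by (1), and group the terms by the last time the constant part is chosen. This gives
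$$P_{s,t}=\sum_{r=s}^tP_{s,r-1}\otimes F_{r,t},\qquad P_{s,s-1}=1. \tag{2}$$
Equation (2) converts probabilities into cumulants and back, without reference to the hidden states.

> **Algorithm 1** (window length $\tau$).
> 1. Compute the empirical law of every window of length at most $\tau$.
> 2. Solve (2) for the corresponding cumulants $\hat F_{s,t}$. Set all longer cumulants to zero.
> 3. Define $\hat P_{s,t}$ for all intervals from $\hat F$ by (2).
> 4. For $|w|=t-1$, let $Q(y\mid w)$ be proportional to $\max\{\hat P_{1,t}(wy),0\}$, or uniform if all these numbers vanish.

Step 3 is evaluated on demand, in $O(N\tau)$ arithmetic operations per word.

### 2.3 High-level proof strategy

Both positive results start from one inequality. Since $\sum_y\|D_yu\|^2\le\|u\|^2$, Cauchy–Schwarz gives
$$\sum_y\|LD_yu\|\le\kappa\|u\|. \tag{3}$$
An observation splits a function into $m$ pieces, which raises the total norm by a factor of at most $\sqrt m$. A transition then shrinks each piece by a factor $\lambda$, apart from its mean. The work lies in controlling these means. The lower bounds use chains for which (3) is tight with $\kappa=1$.

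### 2.4 Illustrative examples

Mixing time alone does not control memory. Let $x_t$ be independent fair bits, and take $h_t=(x_t,x_{t+1})$ and $y_t=x_t\oplus x_{t+1}$. This classical chain is exactly stationary after two steps, yet the initial state and the outputs determine all later states. Here $\lambda=1$. The next example has permanent memory with $\lambda$ as small as Theorem 3 allows.

**Proposition 1.** *Let $m$ be a prime power. Consider the homogeneous HMM on $\mathbb F_m^2$ in which state $(y,a)$ outputs $y$ and moves to $(y',a+yy')$, with $y'$ uniform. Then $m\lambda^2=1$, and for all $s<t$,*
$$\big|\mathbb P[h_t\mid h_s,y_s^{t-1}]-\mathbb P[h_t\mid y_s^{t-1}]\big|_1=2(1-1/m).$$

*Proof.* For each additive character $\psi$, the operator $K$ acts on the functions $g(y)\psi(a)$ through the matrix $(\psi(-yy')/m)_{y',y}$. For trivial $\psi$ this is the projection onto constants. Otherwise it is $m^{-1/2}$ times a unitary matrix. Finally, the first conditional law is uniform on $m$ states and the second is uniform on all $m^2$ states. $\square$

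## 3 Learnability results for fast-mixing HMMs

**Theorem 2.** *Suppose $\lambda\sqrt m\le\kappa<1$, and let $\epsilon\in(0,1)$. With window length*
$$\tau=\left\lceil\frac{\log(4BN^2/\epsilon)}{\log(1/\kappa)}\right\rceil,$$
*Algorithm 1 learns the law of $y_1^N$ to total variation distance $\epsilon$. The numbers of samples and arithmetic operations are at most*
$$m\cdot(2BN/\epsilon)^{O(1+\log m/\log(1/\kappa))}.$$

*Proof sketch.* By (3), $|F_{s,t}|_1\le\kappa^{t-s}$, so long cumulants are negligible. In matrix form, (2) says $\mathbf P=(I-\mathbf F)^{-1}$, and therefore $\hat{\mathbf P}-\mathbf P=\hat{\mathbf P}(\hat{\mathbf F}-\mathbf F)\mathbf P$. The entries of $\mathbf P$ are probability distributions. Hence a small error in the cumulants is amplified only by a factor $O(N)$. See Appendix A. $\square$

### 3.1 Examples of transition matrices which satisfy the condition

The observation matrix is arbitrary in each example.

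1. *Dense random regular graphs.* The models in the lower bound of [1] have $\kappa=n^{-\Omega(1)}$. For $N/\epsilon=\mathrm{poly}(n)$, the window length is constant. Their output distributions are therefore described, up to error $\epsilon$, by $\mathrm{polylog}(n)$ numbers.
2. *Sparse expanders.* For fixed $d$, a random $d$-regular graph has $\lambda\le2\sqrt{d-1}/d+o(1)$ with high probability, by Friedman's theorem (see [21]). So $d\ge4m$ suffices.
3. *Factorial HMMs.* For a product of independent chains, $\lambda$ is the largest of the values of the factors. The theorem thus applies to any number of factors that each satisfy the condition, even if the output depends on all of them.

## 4 Long-term dependencies

**Theorem 3.** *For every $\kappa<1$ there are $C,c>0$ such that every HMM with $\lambda\sqrt m\le\kappa$ satisfies, for all $s\le t$,*
$$\mathbb E\,\big|\mathbb P[h_t\mid y_1^{t-1}]-\mathbb P[h_t\mid y_s^{t-1}]\big|_1\le Ce^{-c(t-s)},$$
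$$\mathbb E\,\big|\mathbb P[h_t\mid h_s,y_s^{t-1}]-\mathbb P[h_t\mid y_s^{t-1}]\big|_1\le C\sqrt n\,e^{-c(t-s)}.$$

The first bound says that old outputs are nearly useless for prediction, however many states there are. The second controls the conditional influence considered in [1]. Proposition 1 shows that the theorem fails at $\kappa=1$.

*Proof sketch.* By (3), a perturbation of the initial law contracts at each step, except for the part that changes the likelihood of the outputs. These changes are the increments of an $L^1$-bounded martingale. They must therefore be small throughout some long interval, and during that interval the perturbation dies out. A potential that also accounts for how concentrated the conditional law is lets us repeat the argument. See Appendix B. $\square$

## 5 Lower bounds for learning fast-mixing HMMs

A *noisy parity sample* with secret $\theta\in\mathbb F_2^\nu$ is a pair $(x,b)$, where $x$ is uniform and $b=x\cdot\theta$ is flipped with probability $1/4$. We assume that, for some $\alpha>0$, no algorithm running in time $2^{\nu^\alpha}$ distinguishes such samples, for a random secret, from uniform pairs with advantage $1/2$. This is a standard assumption [23]; the algorithm of [24] takes time $2^{O(\nu/\log\nu)}$.

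**Theorem 4.** *Under this assumption, learning to accuracy $\epsilon=0.1$ requires time $2^{N^{\Omega(1)}}$ in each of the following classes, with $n\le\mathrm{poly}(N)$.*

*(a) Time-varying HMMs with $m\ge2$ any fixed power of two, $n=2m$ and $m\lambda^2\le1$.*

*(b) Homogeneous HMMs with $m$ growing, $n=m^2$ and $m\lambda^2\le1$.*

*(c) Homogeneous HMMs with any fixed $m\ge4$ and $m\lambda^2\le4$.*

The reductions run in polynomial time, so Theorem 2 and part (a) give Theorem 1. In the setting of part (b), replacing the bound $1$ by any smaller constant brings the running time down to $2^{O(\log^2N)}$, by Theorem 2.

*Proof sketch.* For (a), we add the known phase of Proposition 1 to a running parity. This lowers $\lambda$ without changing the learning problem.

For (b) and (c), the state contains an element $a$ of a large field, which is multiplied by a generator $\gamma$ at each ordinary step. At rare random times, the outputs leak one character of $a$, and then $a$ is redrawn with a bias in a fixed character. Multiplication by $\gamma$ carries this bias through all the nontrivial characters in turn. Two consecutive leaks are therefore correlated only if they are separated by a multiple of the order of $\gamma$. The correlation is a secret parity of the long path between them. See Appendix C. $\square$

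The same models give an unconditional lower bound on the window length.

**Proposition 2.** *Each of the classes (b) and (c) contains, for infinitely many $n$, an $n$-state HMM with the following property. Its windows of length $\lfloor\sqrt n\rfloor$ have exactly the law of an explicit Markov chain on the $m$ symbols. Over $\mathrm{poly}(n)$ steps, its total variation distance from that chain is at least $0.99$. In class (b), the chain consists of independent uniform symbols.*

## 6 Conclusion and Future Work

The fast mixing that makes parameters unlearnable in [1] makes the output distribution learnable, and this guarantee ends at $m\lambda^2=1$. The main open problem is the exact computational threshold for homogeneous models with a fixed alphabet. For large $m$, the Alon–Boppana bound prevents walks on large regular graphs of degree at most $m$ from improving our constant $4$, so closing the gap from above needs a different construction. It would also be useful to know the optimal rate in Theorem 3.

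## Appendix A. Proofs for Section 3: Learnability

**Decay of cumulants.** Apply (3) $t-s$ times, and then use $\sum_y|\langle D_yu\rangle|\le\|u\|$. This gives
$$|F_{s,t}|_1\le\kappa^{t-s}. \tag{4}$$

**Matrix form.** Consider upper triangular matrices indexed by $0,\dots,N$, whose $(a,b)$ entry is a function of the outputs at times $a+1,\dots,b$. Entries are multiplied by $\otimes$. Put $\mathbf P_{ab}=P_{a+1,b}$ for $a\le b$. Put $\mathbf F_{ab}=F_{a+1,b}$ for $a<b$, and $\mathbf F_{aa}=0$. Then (2) says $\mathbf P=(I-\mathbf F)^{-1}$, and likewise $\hat{\mathbf P}=(I-\hat{\mathbf F})^{-1}$. Therefore
$$\hat{\mathbf F}-\mathbf F=(I-\hat{\mathbf F})(\hat{\mathbf P}-\mathbf P)(I-\mathbf F),\qquad \hat{\mathbf P}-\mathbf P=\hat{\mathbf P}(\hat{\mathbf F}-\mathbf F)\mathbf P. \tag{5}$$

The norm $\|X\|_*=\max_a\sum_b|X_{ab}|_1$ is submultiplicative. Let $X^{\le\tau}$ retain only the entries with $b-a\le\tau$. By triangularity, $(XYZ)^{\le\tau}=(XY^{\le\tau}Z)^{\le\tau}$. By (4), $\|I-\mathbf F\|_*\le1+B\le2B$.

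**Estimating cumulants.** Let $\eta=\epsilon/(32B^2N^2)$, and take $O(\tau^2(m^\tau+\log N)/\eta^2)$ samples. With probability at least $0.9$, every empirical law in Step 1 then has $\ell_1$ error at most $\eta/\tau$. On these windows $\hat P$ equals the empirical law, so $\|(\hat{\mathbf P}-\mathbf P)^{\le\tau}\|_*\le\eta$.

Let $\Delta=\|\hat{\mathbf F}-\mathbf F^{\le\tau}\|_*$. The first identity in (5) gives $\Delta\le(2B+\Delta)\,\eta\,(2B)$, so $\Delta\le8B^2\eta$. Adding the tail from (4),
$$\zeta:=\|\hat{\mathbf F}-\mathbf F\|_*\le8B^2\eta+B\kappa^\tau\le\frac{\epsilon}{2N^2}.$$

**Long words.** Let $e_b=|\hat P_{1,b}-P_{1,b}|_1$. Every entry of $\mathbf P$ on or above the diagonal has $\ell_1$ norm one. The second identity in (5) thus gives
$$e_b\le\zeta\sum_{a<b}(1+e_a).$$
By induction $1+e_b\le(1+\zeta)^b$, so $e_b\le2N\zeta\le\epsilon/N$.

**Clipping.** Taking positive parts does not increase $e_t$. Nonnegative vectors $u,v$ satisfy
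$$|u|_1\,\Big|\frac u{|u|_1}-\frac v{|v|_1}\Big|_1\le2|u-v|_1,$$
where $v/|v|_1$ may be any distribution if $v=0$. Apply this to $u=P_{1,t}(w\,\cdot)$ and the positive part $v$ of $\hat P_{1,t}(w\,\cdot)$, and sum over $w$. The expected total variation distance between the true conditional law of $y_t$ and $Q(\cdot\mid y_1^{t-1})$ is then at most $e_t$. Coupling one symbol at a time gives $\mathrm{TV}(P_{1,N},Q)\le\sum_te_t\le\epsilon$.

The resource bound follows from $m^\tau\le m(4BN^2/\epsilon)^{\log m/\log(1/\kappa)}$ and $\tau\le1+B\log(4BN^2/\epsilon)$. This proves Theorem 2. $\square$

## Appendix B. Proofs for Section 4: Long-term dependencies

We first record a quantitative form of martingale convergence.

**Lemma 1.** *Let $S=U-V$, where $U,V$ are nonnegative martingales with means at most one. For positive integers $J,\ell$, there is $s\in\{0,\ell,\dots,(J-1)\ell\}$ such that $\mathbb E|S_r-S_s|^{1/2}\le4J^{-1/4}$ for all $s\le r\le s+\ell$.*

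*Proof.* For $s\le r$, put $a=\sqrt{U_s}$ and $b=\sqrt{U_r}$. Then $b=0$ wherever $a=0$. With the convention $0/0=0$, the martingale property gives $\mathbb E[(b-a)^2/a]=2(\mathbb Ea-\mathbb Eb)$. Also
$$|b^2-a^2|^{1/2}\le\big((b-a)^2/a\big)^{1/4}(a+b)^{3/4}.$$
Hölder's inequality therefore gives $\mathbb E|U_r-U_s|^{1/2}\le2(\mathbb Ea-\mathbb Eb)^{1/4}$, and similarly for $V$.

The sequences $\mathbb E\sqrt{U_t}$ and $\mathbb E\sqrt{V_t}$ are nonincreasing and lie in $[0,1]$. Their sum drops by at most $2/J$ on one of the $J$ blocks. On that block, add the two bounds and use concavity of $x^{1/4}$. $\square$

*Proof of Theorem 3.* Relabel an arbitrary starting time as $0$. Fix a density $q$, and a function $f$ that vanishes wherever $q$ does. Run the model from the density $q$. With $M_t=KD_{y_{t-1}}\cdots KD_{y_0}$, define
$$q_t=\frac{M_tq}{\langle M_tq\rangle},\qquad f_t=\frac{M_tf}{\langle M_tq\rangle},\qquad S_t=\langle f_t\rangle,\qquad\rho_t=\min_{\beta\in\mathbb R}\|f_t-\beta q_t\|.$$
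Then $q_t$ is the conditional density of $h_t$. The process $S_t=\mathbb E[(f/q)(h_0)\mid y_0^{t-1}]$ is a martingale with $\mathbb E|S_t|\le\|f\|_1$. Adding a multiple of $q$ to $f$ does not change $\rho_t$. Moreover $f_s$ vanishes wherever $q_s$ does, and given $y_0^{s-1}$, the construction restarts from $(q_s,f_s)$.

**Step 1: boundedness.** Given the past, $y_t=y$ with probability $\langle D_yq_t\rangle$. In that case
$$f_{t+1}=S_{t+1}\mathbf 1+\frac{LD_yf_t}{\langle D_yq_t\rangle}.$$
By (3), the last term has conditional expected norm at most $\kappa\|f_t\|$. Hence, for $\alpha\in\{1/2,1\}$,
$$\mathbb E\|f_{t+1}\|^\alpha\le\mathbb E|S_{t+1}|^\alpha+\kappa^\alpha\,\mathbb E\|f_t\|^\alpha. \tag{6}$$
Iterate (6) with $\alpha=1$, applying it to $f$, to $q$, and to the minimizer $f-\beta q$. This gives
$$\mathbb E\|f_t\|\le B\|f\|,\qquad\mathbb E\|q_t\|\le\min\{B\|q\|,\ \kappa^t\|q\|+B\},\qquad\mathbb E\rho_t\le B\rho_0. \tag{7}$$

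**Step 2: a quiet interval.** If $\rho_0=0$, then every $\rho_t$ is zero. Otherwise, subtract a multiple of $q$ and rescale so that $\rho_0=\|f\|=1$. Lemma 1 applies to $S$, using the positive and negative parts of $f/q$. Let $s$ be the deterministic time it provides.

From time $s$ onward, apply (6) with $\alpha=1/2$ to $f_r-S_sq_r$, whose mean is $S_r-S_s$. Since $1/(1-\sqrt\kappa)\le2B$,
$$\mathbb E\rho_{s+\ell}^{1/2}\le8BJ^{-1/4}+\kappa^{\ell/2}\,\mathbb E\|f_s-S_sq_s\|^{1/2}.$$
By (7) and Cauchy–Schwarz, the last expectation is at most $\sqrt B+\sqrt{B\|q\|}\le2\sqrt{B\|q\|}$. Applying (7) again from time $s+\ell$, we obtain for all $t\ge J\ell$
$$\mathbb E\rho_t^{1/2}\le8B^{3/2}J^{-1/4}+2B\kappa^{\ell/2}\|q\|^{1/2}. \tag{8}$$

**Step 3: contraction.** Put $\Phi_t=(\rho_t\|q_t\|)^{1/4}$. We claim that $\mathbb E\Phi_{t_0}\le\Phi_0/2$ for some $t_0$ depending only on $\kappa$. With $\rho_0=1$, Cauchy–Schwarz and (7) give
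$$(\mathbb E\Phi_t/\Phi_0)^4\le\big(\mathbb E\rho_t^{1/2}\big)^2\big(\kappa^t+B/\|q\|\big).$$

- If $\|q\|\ge32B^2$, bound the first factor by $B$. The product is at most $1/16$ once $\kappa^t\le1/(32B)$.
- If $\|q\|<32B^2$, bound the second factor by $2B$. By (8), we can choose $J$ and $\ell$, depending only on $\kappa$, so that the first factor is at most $1/(32B)$ for $t\ge J\ell$.

This proves the claim. Iterate it $j=\lfloor t/t_0\rfloor$ times, and use (7) for the remaining steps. Since every density has norm at least one,
$$\mathbb E\rho_t^{1/4}\le B^{1/4}2^{-j}\Phi_0 .$$

**Step 4: comparing two initial laws.** Take $q=\mathbf 1$, and let $f=p$ be any density. Then $\Phi_0\le\|p\|^{1/4}$. The martingale $S_t$ is the likelihood ratio of the outputs under the two initial laws, and $\mathbb ES_t^2\le\|p\|^2$ by Jensen's inequality.

The conditional density of $h_t$ under $p$ is $p_t=f_t/S_t$, and $\|f_t-S_tq_t\|_1\le2\min\{\rho_t,S_t\}$. Writing $\mathbb E_p$ for expectation from the initial density $p$, we get
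$$\mathbb E_p\|p_t-q_t\|_1=\mathbb E\|f_t-S_tq_t\|_1\le2\,\mathbb E\big[\rho_t^{1/8}S_t^{7/8}\big]\le2\big(\mathbb E\rho_t^{1/4}\big)^{1/2}\big(\mathbb ES_t^{7/4}\big)^{1/2}\le2B^{1/8}2^{-j/2}\|p\|.$$

Now return to the original time indices, and start this comparison at time $s$. For the first assertion, let $p$ be the density of $h_s$ given $y_1^{s-1}$; then $\mathbb E\|p\|\le B$ by (7). For the second, let $p$ be the density of the point mass at $h_s$; then $\mathbb E\|p\|=\sum_i\mathbb P[h_s=i]^{1/2}\le\sqrt n$. $\square$

## Appendix C. Proofs for Section 5: Lower bounds

All transition matrices below are doubly stochastic, and all chains start from the uniform law. On such matrices $\lambda$ is convex and at most one. It is unchanged by composing with a permutation of the states.

### C.1 From learning to distinguishing

For each secret $\theta$ we will construct an HMM whose law on $N=\mathrm{poly}(\nu)$ outputs is $P_\theta$. There will also be an explicit law $P_*$ with the following properties.

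- **(i)** $\mathrm{TV}(P_\theta,P_*)\ge0.99$.
- **(ii)** A polynomial-time sampler turns noisy parity samples into a draw from $P_\theta$, and uniform pairs into a draw from $P_*$. Its error in total variation is $2^{-\Omega(\nu)}$.

These properties suffice. Run the learner on draws from the sampler, take a fresh draw $w$, and accept if $Q(w)>10P_*(w)$. Under $P_*$, this test accepts with probability at most $0.1$.

By (i), there is an event $A$ with $P_\theta(A)\ge0.99$ and $P_*(A)\le0.01$. The rejected part of $A$ has $Q$-probability at most $0.1$. So if $\mathrm{TV}(Q,P_\theta)\le0.1$, the test rejects with probability at most $0.01+0.1+0.1$. Under $P_\theta$ it therefore accepts with probability at least $0.9\cdot0.79>0.7$. The sampling error is negligible for a learner running in time $2^{o(\nu)}$, so the distinguishing advantage exceeds $1/2$.

### C.2 Proof of Theorem 4(a)

Let $m=2^r$. The states are pairs $(y,a)\in\mathbb F_2^r\times\mathbb F_2$, and the output is $y$. Write $\bar y$ for the first coordinate of $y$. A *block* occupies times $0,\dots,\nu+2$. In it, every coordinate is fresh and uniform, except as follows.

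- With probability $m^{-1/2}$, set $a_1=\bar y_0$.
- For $1\le t\le\nu$, set $a_{t+1}=a_t+\theta_t\bar y_t+y_t\cdot y_{t+1}$.
- With probability $m^{-1/2}$, set $\bar y_{\nu+2}=a_{\nu+1}$.

The first and last transitions have $\lambda\le m^{-1/2}$ by convexity. Each middle transition is a permutation followed by the step $a\mapsto a+y\cdot y'$. This step has $\lambda=m^{-1/2}$, by the calculation in Proposition 1 with the Hadamard matrix $((-1)^{y\cdot y'})$.

The outputs of a block are independent and uniform, except for the bit
$$b=\bar y_{\nu+2}+\bar y_0+\sum_{t=1}^\nu y_t\cdot y_{t+1}.$$
With probability $1/m$ this bit is set to $\sum_t\theta_t\bar y_t$, and otherwise it is uniform. A noisy parity sample $(x,b)$ thus produces a block exactly: set $\bar y_t=x_t$, keep $b$ with probability $2/m$, and rerandomize it otherwise. A uniform pair produces uniform outputs.

Let $P_*$ be uniform, and concatenate $O(m^2)$ independent blocks. Counting the blocks in which the parity is satisfied gives (i). $\square$

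### C.3 The homogeneous construction

Let $G$ be an undirected $d$-regular graph on a vertex set $V$, with labels $\mathrm{lab}(v)\in\mathbb Z/m$. We use two kinds of graph:

- the complete graph with loops on the $m$ labels, so that $d=m$;
- a lift of the complete graph $K_m$, so that $d=m-1$ and each vertex has exactly one neighbor with each other label.

In both cases, a walk is determined by its first vertex and its labels. Let $P_*$ be the law of the labels of a stationary simple random walk. It is the law of simple random walk on the complete graph, with or without loops.

For an edge $(v,v')$, put $\sigma(v,v')=\pm1$ if $\mathrm{lab}(v')=\mathrm{lab}(v)\pm1$, and $\sigma(v,v')=0$ otherwise. The values of $\sigma$ sum to zero over the edges leaving any vertex, and over the edges entering it.

Let $\mathbb F=\mathbb F_{2^r}$ and $k=2^r-1$. Let $\gamma$ generate $\mathbb F^\times$, and put $\chi(a)=(-1)^{\mathrm{Tr}\,a}$. Fix public values $\omega(v,v')\in\mathbb F$ on the directed edges, and a public map $\iota:V\to\{0,\dots,\nu\}$. Set $\theta_0=0$.

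The hidden states are the pairs $(v,a)\in V\times\mathbb F$, and the output is $\mathrm{lab}(v)$. Define $\delta$ by $(1-\delta)^k=1/(d+1)$, so that $1/(2k)\le\delta\le\ln(d+1)/k$. Each step is independently *marked* with probability $\delta$. The marks are not observed.

- An unmarked step picks a uniform neighbor $v'$ and sets $a'=\gamma(a+\theta_{\iota(v)})+\omega(v,v')$.
- A marked step picks the neighbor $v'$ with probability $\frac1d\big(1+\frac12\sigma(v,v')\chi(\gamma a)\big)$. It then picks $a'$ with probability $2^{-r}\big(1+\sigma(v,v')\chi(a')\big)$.

Both steps are doubly stochastic. An unmarked step is a permutation followed by the public walk
$$T_\omega:\ (v,a)\mapsto(v',a+\omega(v,v')).$$
Its value of $\lambda$ is therefore that of $T_\omega$, for every secret.

**The law of the visible path.** Condition on the marks. Unmarked edges are chosen uniformly. So is the first marked edge, because until then $a$ is uniform and independent of the path.

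Suppose that a marked edge $e^\circ$ draws the value $a_0$, and is followed by $g$ unmarked steps along the path $w=(v_0,\dots,v_g)$. Unrolling the recursion gives
$$\chi(\gamma a_g)=\chi(\gamma^{g+1}a_0)\,\xi(w)\,(-1)^{x(w)\cdot\theta},$$
where
$$\xi(w)=\chi\Big(\sum_{j<g}\gamma^{g-j}\omega(v_j,v_{j+1})\Big),\qquad x(w)_i=\sum_{j<g:\ \iota(v_j)=i}\mathrm{Tr}(\gamma^{g+1-j})\quad(1\le i\le\nu).$$
By orthogonality of characters, the conditional mean of $\chi(\gamma^{g+1}a_0)$ is $\sigma(e^\circ)$ if $k$ divides $g+1$, and zero otherwise. So if the next step is marked, then given the path so far it takes the edge $e$ with probability
$$\frac1d\Big(1+\tfrac12\,\sigma(e)\,\sigma(e^\circ)\,\xi(w)\,(-1)^{x(w)\cdot\theta}\,\mathbf 1[k\text{ divides }g+1]\Big). \tag{9}$$

In particular, the first $k$ edges form a simple random walk. By stationarity, every window of $k+1$ outputs has the same law as under $P_*$.

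### C.4 Distance from the reference law

**Lemma 2.** *If $\lambda$ is bounded away from one, then (i) holds for some $N=\mathrm{poly}(k,d,|V|)$.*

*Proof.* Given a candidate first vertex with the correct label, lift the outputs to a path $v_1,v_2,\dots$. Put $e_t=(v_t,v_{t+1})$ and $w_t=(v_{t+1},\dots,v_{t+k})$, and define
$$W_t=\sigma(e_t)\,\sigma(e_{t+k})\,\xi(w_t)\,(-1)^{x(w_t)\cdot\theta}.$$
Under $P_*$, the lifted path is a simple random walk for every candidate. The $W_t$ are then martingale differences bounded by one.

Now consider $P_\theta$ and the true first vertex. Condition on the marks and on the path up to $v_{t+k}$. By (9), the conditional mean of $W_t$ vanishes unless step $t+k$ is marked and the previous mark is at $t-jk$ for some $j\ge0$. For a given $j$ with $t-jk\ge1$, this event has probability $\delta^2(1-\delta)^{(j+1)k-1}$.

For $j=0$, the conditional mean is $\sigma(e_t)^2/d$, and $\sigma(e_t)^2$ has mean $2/d$ given the marks. For $j\ge1$, the conditional mean has absolute value at most $1/d$. Therefore
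$$\mathbb EW_t\ge\frac{\delta^2(1-\delta)^{k-1}}d\Big(\frac2d-\sum_{j\ge1}(d+1)^{-j}\Big)\ge\frac{\delta^2}{d^2(d+1)}=:\mu .$$
Since $W_t$ is a function of $h_t,\dots,h_{t+k+1}$, the Markov property gives $|\mathrm{Cov}(W_t,W_{t'})|\le\lambda^{t'-t-k-1}$ for $t'>t+k+1$. The average of the $W_t$ thus has variance $O(k/N)$.

Accept if some candidate has average at least $\mu/2$. By Chebyshev's inequality and a union bound over candidates, both error probabilities are $O((k+|V|)/(N\mu^2))$. They are below $0.005$ for a polynomial $N$. $\square$

### C.5 The sampler

We need to generate a random walk $w$ with a prescribed value of $x(w)$. Draw a walk $v_0,\dots,v_g$. For each odd $j<g$, also draw an independent uniform common neighbor $\tilde v_j$ of $v_{j-1}$ and $v_{j+1}$. Given the other vertices, $v_j$ and $\tilde v_j$ are independent and identically distributed. Exchanging them therefore preserves the joint law.

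Call an odd $j<g$ a *switch for* $i\in\{1,\dots,\nu\}$ if
$$\mathrm{Tr}(\gamma^{g+1-j})=1\quad\text{and}\quad\{\iota(v_j),\iota(\tilde v_j)\}=\{0,i\}.$$
An exchange at such a $j$ flips $x(w)_i$. It changes neither the other coordinates nor the set of switches.

Any $r$ consecutive odd values of $j$ include one with trace one. Indeed, $\gamma^{-2}$ generates $\mathbb F^\times$, so the corresponding powers of $\gamma$ form a basis of $\mathbb F$ over $\mathbb F_2$. We will use this to verify the following property in each case.

**(S)** *For every $v_0$ and every $g\ge k-1$, all $i$ have a switch except with probability $2^{-\Omega(\nu)}$.*

Given a uniform $x\in\mathbb F_2^\nu$, make an exchange at the first switch for $i$ whenever $x(w)_i\ne x_i$. On the event in (S), the $2^\nu$ combinations of these exchanges are equally likely, and they realize each value of $x(w)$ exactly once. The corrected walk therefore has the original law on that event, and it satisfies $x(w)=x$.

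The sampler draws the marks and then generates a simple random walk, with one modification. Whenever two consecutive marks are separated by $g$ unmarked steps with $k$ dividing $g+1$, it takes a fresh pair $(x,b)$. It generates the path $w$ between the marks with $x(w)=x$. It then picks the second marked edge $e$ with probability
$$\tfrac1d\big(1+\sigma(e)\,\sigma(e^\circ)\,\xi(w)\,(-1)^b\big).$$
For a noisy parity sample, $\mathbb E[(-1)^b\mid x]=\frac12(-1)^{x\cdot\theta}$, which reproduces (9). For a uniform pair, the edge is uniform. Thus (S) implies (ii).

### C.6 Proof of Theorem 4(b)

Let $m=2^r$ be the least power of two with $m\ge(\nu+1)^4$. Take $V=\mathbb F$, the complete graph with loops, any bijective labeling, and $\omega(v,v')=vv'$. Then $n=m^2$. By Proposition 1, unmarked steps have $\lambda=m^{-1/2}$.

Each entry of the marked transition matrix differs from $1/m^2$ by at most $2|\sigma(v,v')|/m^2$. The difference has absolute row and column sums at most $4/m$. Its operator norm is therefore at most $4/m\le m^{-1/2}$. By convexity, the whole chain has $m\lambda^2\le1$.

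Let $\iota$ split $V$ into $\nu+1$ nearly equal classes. For $g\ge k-1$, there are $\Omega(m/r)$ odd positions with trace one. Each is independently a switch for $i$ with probability $\Omega(\nu^{-2})$. Some $i$ lacks a switch with probability at most $\nu\exp(-\Omega(\nu^2/\log\nu))$. This proves (S), and Lemma 2 gives (i). $\square$

### C.7 Proofs of Theorem 4(c) and Proposition 2

We use two published results, for fixed $d\ge3$.

- **Random lifts [21].** Take a uniformly random lift, with $M$ vertices, of a fixed connected $d$-regular graph. With probability $1-o(1)$, all its new adjacency eigenvalues have absolute value at most $2\sqrt{d-1}+o(1)$. Moreover, for some constant $c>0$, every ball of radius $c\log M$ contains at most one cycle.
- **Random signings [22].** Suppose a $d$-regular graph on $M$ vertices has at most one cycle in every ball of radius $R$, where $R/(\log\log M)^2\to\infty$. Then a uniformly random signing of its edges has adjacency norm at most $2\sqrt{d-1}+o(1)$, except with probability at most $M^{-100}$.

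Let $G$ be a random lift of $K_m$ with $|V|=m\nu^2$, so that $d=m-1$. Choose $r$ with $|V|^2\le2^r<2|V|^2$. Draw the values $\omega(v,v')$ independently and uniformly on the directed edges. The distinguisher of Section C.1 generates these public data itself.

**The singular value.** Decompose $T_\omega$ by the characters $\psi$ of $\mathbb F$. The trivial character gives the simple random walk on $G$. The first result bounds its new eigenvalues, and the nontrivial adjacency eigenvalues inherited from $K_m$ equal $-1$.

A nontrivial $\psi$ gives the matrix with entries $\psi(\omega(v,v'))/d$ on the directed edges. Up to the factor $1/d$, this is the biadjacency matrix of a uniformly random signing of the bipartite double cover of $G$. That cover inherits the condition on balls, because a connected cover of a connected graph with at most one cycle also has at most one cycle.

Apply the second result and take a union bound over the $k<2|V|^2$ nontrivial characters. With probability $1-o(1)$, for every secret,
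$$\lambda\le\frac{2\sqrt{m-2}}{m-1}+o(1)+\delta<\frac2{\sqrt m}.$$
The last inequality holds for large $\nu$, since $m(m-2)<(m-1)^2$ and $\delta\to0$. The same bound keeps $\lambda$ away from one, so Lemma 2 gives (i).

**The switches.** Greedily choose vertices $u_1,\dots,u_\nu$ at pairwise distance at least three. Put $\iota(u_i)=i$, and $\iota=0$ elsewhere. Fix a neighbor $u_i'$ of $u_i$. Every neighbor of $u_i'$ other than $u_i$ has index zero.

Divide the walk into stretches of $O(\log|V|)$ steps. Make each long enough for the walk to mix and then pass an odd position $j$ with trace one. Whatever happened in earlier stretches, the event
$$v_{j-1}=v_{j+1}=u_i',\qquad v_j=u_i,\qquad\tilde v_j\ne u_i$$
has probability at least $1/(4d^2|V|)$, and it makes $j$ a switch for $i$. For $g\ge k-1$ there are $\Omega(|V|^2/\log|V|)$ stretches. So some $i$ lacks a switch with probability at most $\nu\exp(-\Omega(\nu^2/\log\nu))$. This proves (S) and completes the proof of Theorem 4. $\square$

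Finally, $k+1\ge\sqrt n$ in both homogeneous constructions. Proposition 2 follows from the last paragraph of Section C.3 and Lemma 2, with any fixed secret. $\square$
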